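\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dt}{{\Delta t}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kct}{K^\star_{\mathrm{ct}}}
\newcommand{\eop}{\varepsilon_{\mathrm{op}}}
\DeclareMathOperator{\svec}{svec}

\title{One-Batch Policy Iteration for Continuous-Time LQR:\\
A Short Proof from Infinite Discount}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider PhiBE-PI, a policy iteration algorithm that learns a discounted
continuous-time linear--quadratic regulator from one batch of $n$ off-policy
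transitions of length $\dt$. Yao and Zhu proved that, when the discount
$\beta$ is large, its iterates are discounted-stabilizing and converge
quadratically, with finite-sample error of order $1/(\beta\sqrt{n\dt})$ and
discretization error of order $\dt/\beta$. We give a simpler proof of their
fixed-batch and finite-sample theorems, with no change in the conclusions.

The discount, the interval, and the data act on the gain update through a
single matrix $T$, and the update is a rational function of $T$ and the
current gain. Infinite discount corresponds to $T=0$, where this function is
smooth and vanishes for every gain. The implicit function theorem and
Taylor's formula then supply the fixed point, its sensitivity, and the
quadratic rate, each with the required dependence on $\beta$. No norm estimate
for a critic or an evaluation inverse is needed. The finite-sample theorem
follows from one scalar tail bound.
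\end{abstract}

\section{Introduction}
\label{sec:intro}

Policy iteration is a standard way to solve the continuous-time
linear--quadratic regulator (LQR) problem. When the dynamics are unknown and
only sampled transitions are available, each policy must be evaluated from
data. The PhiBE approach does so by putting normalized state increments in
place of the drift \citep{Zhu2024,ZhuZhangZhang2025}, and it extends to
state--action critics and to reuse of one batch
\citep{Zhu2026,YaoEtAl2026}. For LQR, \citet{YaoZhu2026} observed that the
resulting algorithm, PhiBE-PI, is exact policy iteration for one empirical
operator. They proved stability, quadratic convergence, and a three-term gain
bound for all large discounts $\beta$. The proof must deal with two
difficulties: the empirical operator need not belong to any linear system,
and all constants must be uniform as $\beta\to\infty$.

Earlier work suggests two ways to proceed. The first estimates evaluation and
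improvement in turn. It starts from the Newton structure of policy iteration
\citep{Kleinman1968,PutermanBrumelle1979} and is used to study inexact
evaluation in LQR \citep{PangBianJiang2020,RodriguezEtAl2026}. Direct estimates
also give super-exponential convergence at large discount in
entropy-regularized control \citep{MaWangZhang2024}. The proof of
\citet{YaoZhu2026}, which is the only proof of their theorems that we know of,
is of this kind. It bounds the critic by $O(\beta^{-1})$, its cross block by
$O(\beta^{-2})$, and the inverse of its action block by $O(\beta)$. These
powers are then carried through separate arguments for contraction, for the
quadratic rate, and for sensitivity to the operator.

The second way uses smooth dependence on parameters. \citet{Delchamps1984}
applied the implicit function theorem to the stabilizing Riccati solution.
A smooth iteration whose derivative vanishes at a fixed point converges
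locally quadratically \citep[Section~10.1]{OrtegaRheinboldt1970}, and
\citet{Koltai2014} used this principle for a split form of LQR policy
iteration. Applied at a given problem, however, these arguments yield a
neighborhood and constants that depend on that problem. They do not say
whether the neighborhood contains the initial gain or how the constants vary
with $\beta$. We therefore ask: \textbf{Can a single local argument cover all
large discounts, all admissible batches, and the whole sequence of iterates?}

It can, if it is made at infinite discount. Our contributions are the
following; Table~\ref{tab:comparison} compares the two proofs.

\begin{itemize}[leftmargin=*,itemsep=3pt]
\item \textbf{One map for all parameters.} We take the operator divided by
$\beta$ as an independent variable $T$. The gain update becomes a rational map
$g(T,K)$ that depends only on the cost matrices and satisfies $g(0,K)=0$ for
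every $K$.

\item \textbf{Convergence and accuracy from calculus.} Because this identity
holds for every $K$, an argument that is local in $T$ covers any prescribed
ball of gains. The implicit function theorem gives a fixed point that is
Lipschitz in $T$, and Taylor's formula gives a quadratic rate with constant
$O(\|T\|)$. Every factor $1/\beta$ then comes from substituting for $T$.

\item \textbf{Scalar concentration.} An entrywise Chernoff bound handles the
Gram matrix and the noise matrix together.
\end{itemize}

The algorithm and both theorems are due to \citet{YaoZhu2026}. We also keep
their operator and noise identities, their three-term decomposition, and their
identification of population fixed points through the Riccati equation. They
note that normalized evaluation is close to the identity for large $\beta$,
and they obtain the vanishing derivative at a fixed point from an exact error
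identity (their Lemma~5). Whatever we need of this material is proved below,
and no result of their paper is assumed.

\begin{table}[t]
\centering\small
\caption{Tools used for each part of the argument.}
\label{tab:comparison}
\begin{tabular}{@{}p{0.19\linewidth}p{0.47\linewidth}p{0.27\linewidth}@{}}
\toprule
Part & \citet[Appendices A.3, B.1, B.2]{YaoZhu2026} & This paper\\
\midrule
Well-posed updates & Neumann series; bounds on the critic, its blocks, and the
greedy gain & Feasibility is an open condition\\
Fixed point & Derivative bounds and contraction & Implicit function theorem\\
Its sensitivity & Resolvent identity, passed to the greedy map and then to the
fixed point & The same application of that theorem\\
Quadratic rate & Exact critic identity, a conversion formula for gains, and
bounds on its factors & Taylor's formula\\
Good event & Matrix Bernstein and Gaussian norm concentration & One scalar tail
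bound\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation and Algorithm}
\label{sec:setup}

The setting is that of \citet{YaoZhu2026}. We write $\|\cdot\|$ for the
Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm.
The map $\svec$ lists the upper triangle of a symmetric matrix with weight
$\sqrt2$ off the diagonal, so that
$\svec(U)^\top\svec(U')=\operatorname{tr}(UU')$.

\subsection{Sampled dynamics and optimal gains}
\label{subsec:dynamics}

The state $X_t\in\R^d$, the input $u_t\in\R^m$, and the reward satisfy
\[
dX_t=(AX_t+Bu_t)\,dt+\Gamma\,dW_t,\qquad
\mathcal R(x,u)=-x^\top Qx-u^\top Ru,
\]
where $W$ is a standard Brownian motion, $Q\succeq0$, and $R\succ0$. Rewards
are discounted at rate $\beta>0$. The feedback $u=-Kx$ is
\emph{discounted-stabilizing} for $(A,B)$ when $A-BK-\beta I/2$ is Hurwitz.

The batch consists of $n$ tuples $(X_i,u_i,R_i,X_i')$. Here
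$R_i=\mathcal R(X_i,u_i)$, and $X_i'$ is the state reached from $X_i$ after the
input $u_i$ has been held for time $\dt$. By variation of constants,
\begin{equation}
\label{eq:increments}
v_i:=\frac{X_i'-X_i}{\dt}=\bar A_\Delta X_i+\bar B_\Delta u_i+\zeta_i,\qquad
\zeta_i=\frac1\dt\int_0^\dt e^{(\dt-s)A}\,\Gamma\,dW^i_s,
\end{equation}
where $W^i$ drives the $i$th transition and
\begin{equation}
\label{eq:surrogate}
[\bar A_\Delta\ \ \bar B_\Delta]=\int_0^1e^{s\dt A}\,ds\;[A\ \ B].
\end{equation}
The pair $(\bar A_\Delta,\bar B_\Delta)$ is called the \emph{surrogate system}.
It is a smooth function of $\dt\in\R$ and equals $(A,B)$ at $\dt=0$.

The target gains are specified by the classical LQR theorem
\citep[see][]{LancasterRodman1995}. If
$(\bar A_\Delta-\beta I/2,\bar B_\Delta)$ is stabilizable and
$(Q^{1/2},\bar A_\Delta-\beta I/2)$ is detectable, then
\begin{equation}
\label{eq:riccati}
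\beta\Pi=Q+\bar A_\Delta^\top\Pi+\Pi\bar A_\Delta
-\Pi\bar B_\Delta R^{-1}\bar B_\Delta^\top\Pi
\end{equation}
has exactly one symmetric solution for which $R^{-1}\bar B_\Delta^\top\Pi$ is
discounted-stabilizing for the surrogate, and this gain is the optimal gain
$K^\star_\Delta$ of the surrogate. Both hypotheses hold if the zero gain is
discounted-stabilizing. At $\dt=0$ we obtain the continuous-time optimum
$\Kct$, which does not depend on $\Gamma$ \citep{BijlSchon2019}.

\subsection{The PhiBE-PI iteration}
\label{subsec:algorithm}

Let $z=(x;u)$ and $\Phi(x,u)=(1;\svec(zz^\top))\in\R^p$, where
$p=1+(d+m)(d+m+1)/2$, and put $\Phi_i=\Phi(X_i,u_i)$. A vector
$\theta=(a;\svec H)$ represents the critic
$\Phi(x,u)^\top\theta=a+z^\top Hz$. We call $H$ the \emph{matrix of} $\theta$
and denote its blocks by $H_{xx},H_{xu},H_{ux},H_{uu}$. The reward is
represented by $w=(0;-\svec\operatorname{diag}(Q,R))$. For a gain $K$, let
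$V^K_\theta(x)=\Phi(x,-Kx)^\top\theta$.

PhiBE-PI starts from a fixed gain $K_0$ and repeats two steps.

\paragraph{Policy evaluation.}
With $K=K_k$, solve the following linear system for $\theta$:
\begin{equation}
\label{eq:evaluation}
\frac1n\sum_{i=1}^n\Phi_i
\bigl(\beta\Phi_i^\top\theta-v_i^\top\nabla V_\theta^K(X_i)-R_i\bigr)=0.
\end{equation}

\paragraph{Policy improvement.}
If the matrix $H$ of the solution has $H_{uu}\prec0$, set
$K_{k+1}=H_{uu}^{-1}H_{ux}$.

\section{Convergence and Accuracy near Infinite Discount}
\label{sec:deterministic}

In this section the batch is fixed, and its Gram matrix
$\widehat G=n^{-1}\sum_i\Phi_i\Phi_i^\top$ is invertible.

\subsection{One rational map for all discounts and batches}
\label{subsec:map}

Let $S_K=[I;-K]$ and $L_K\theta=\svec(S_K^\top HS_K)\in\R^q$, where
$q=d(d+1)/2$. The empirical and population operators of \citet{YaoZhu2026} are
the $p\times q$ matrices given by
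\begin{gather}
\widehat M=\widehat G^{-1}\frac1n\sum_i\Phi_iy_i^\top,\qquad
y_i=\svec(X_iv_i^\top+v_iX_i^\top),\notag\\
\label{eq:population}
M_\Delta\svec(U)=\left(0;\ \svec\begin{pmatrix}
\bar A_\Delta^\top U+U\bar A_\Delta&U\bar B_\Delta\\
\bar B_\Delta^\top U&0\end{pmatrix}\right).
\end{gather}
We write $M_0$ for $M_\Delta$ at $\dt=0$. In this notation,
\eqref{eq:evaluation} reads
\begin{equation}
\label{eq:factorization}
\widehat G(\beta I-\widehat ML_K)\theta=\widehat Gw;
\end{equation}
see Appendix~\ref{app:identities}.

For an arbitrary $T\in\R^{p\times q}$, define
\begin{equation}
\label{eq:map}
\vartheta(T,K)=(I-TL_K)^{-1}w,\qquad g(T,K)=H_{uu}^{-1}H_{ux},
\end{equation}
where $H$ is the matrix of $\vartheta(T,K)$. Call $(T,K)$ \emph{feasible} if
$I-TL_K$ is invertible and $H_{uu}\prec0$. The feasible pairs form an open set.
On this set $\vartheta$ and $g$ are rational functions without poles, so they
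are smooth. They involve no problem data other than $Q$ and $R$.

Equation~\eqref{eq:factorization} is equivalent to
$(I-TL_K)(\beta\theta)=w$ with $T=\widehat M/\beta$, and multiplying a critic
by $\beta>0$ does not affect the improvement step. Hence step $k$ of PhiBE-PI
is well defined exactly when $(\widehat M/\beta,K_k)$ is feasible, and then
\begin{equation}
\label{eq:iteration}
K_{k+1}=g(\widehat M/\beta,K_k).
\end{equation}

\subsection{Two identities and their consequence}
\label{subsec:identities}

At $T=0$ the critic is the reward, whose greedy action is zero. At a fixed
point, the first-order condition for the greedy action makes the update
stationary.

\begin{lemma}[Two identities]
\label{lem:identities}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item For every $K$, the pair $(0,K)$ is feasible and $g(0,K)=0$.
\item If $(T,K)$ is feasible and $g(T,K)=K$, then $D_Kg(T,K)=0$.
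\end{enumerate}
\end{lemma}

The next statement uses only these identities and the smoothness of $g$.

\begin{proposition}[The update near $T=0$]
\label{prop:local}
Let $\rho>0$ and $\mathcal U=\{K:\|K\|_F\le\rho\}$. There are $r,C>0$,
depending only on $Q,R,\rho$, with the following properties for
$\mathcal T=\{T:\|T\|\le r\}$. All pairs in $\mathcal T\times\mathcal U$ are
feasible, and $g$ maps them into $\mathcal U$. There is a smooth map
$\kappa:\mathcal T\to\mathcal U$ with $g(T,\kappa(T))=\kappa(T)$ such that, for
$T,T'\in\mathcal T$ and $K\in\mathcal U$,
\begin{align}
\label{eq:lipschitz}
\|\kappa(T)-\kappa(T')\|_F&\le C\|T-T'\|,\\
\label{eq:quadratic}
\|g(T,K)-\kappa(T)\|_F&\le C\|T\|\,\|K-\kappa(T)\|_F^2.
\end{align}
\end{proposition}

The lemma is proved in Appendix~\ref{app:identities} and the proposition in
Appendix~\ref{app:local}.

\subsection{Convergence and gain accuracy}
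\label{subsec:main}

\begin{theorem}[{Fixed batch; Theorem~1 of \citealp{YaoZhu2026}}]
\label{thm:fixed}
One can choose positive numbers $\beta_0$, $h_0$, $\varepsilon_0$,
$C_{\mathrm{emp}}$, $C_{\mathrm{PI}}$, $C_\star$, $C_{\mathrm{disc}}$, as
functions of $A,B,Q,R,K_0$ alone, so that the following statements hold
whenever $\beta\ge\beta_0$, $0<\dt\le h_0$, $\widehat G$ is invertible, and
$\eop:=\|\widehat M-M_\Delta\|\le\varepsilon_0$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item For each $k\ge0$, the system \eqref{eq:evaluation} at $K_k$ is
nonsingular, its solution has $H_{uu}\prec0$, and $K_k$ is
discounted-stabilizing for $(A,B)$ and for $(\bar A_\Delta,\bar B_\Delta)$.
\item The gains $K_k$ tend to a fixed point $\widehat K_\Delta$ of the
iteration, and the errors $d_k=\|K_k-\widehat K_\Delta\|_F$ obey
$d_{k+1}\le(C_{\mathrm{emp}}/\beta)\,d_k^2$ for all $k\ge0$.
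\item For all $N\ge1$,
\begin{equation}
\label{eq:gain}
\|K_N-\Kct\|_F\le\frac1\beta\Bigl(C_{\mathrm{PI}}\,2^{-2^{N-1}}
+C_\star\eop+C_{\mathrm{disc}}\dt\Bigr).
\end{equation}
The three summands on the right bound $\|K_N-\widehat K_\Delta\|_F$,
$\|\widehat K_\Delta-K^\star_\Delta\|_F$, and $\|K^\star_\Delta-\Kct\|_F$,
in that order.
\end{enumerate}
\end{theorem}

The three limiting gains turn out to be values of one function:
\[
\widehat K_\Delta=\kappa(\widehat M/\beta),\qquad
K^\star_\Delta=\kappa(M_\Delta/\beta),\qquad
\Kct=\kappa(M_0/\beta).
\]
Thus part~(ii) is \eqref{eq:quadratic}, and the last two terms of
\eqref{eq:gain} are instances of \eqref{eq:lipschitz}.
Appendix~\ref{app:fixed} contains the proof.

\section{Finite-Sample Guarantees}
\label{sec:statistical}

It remains to check the hypotheses of Theorem~\ref{thm:fixed} for a random
batch. Appendix~\ref{app:identities} shows that, when $\widehat G$ is
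invertible,
\begin{equation}
\label{eq:noise}
\widehat M-M_\Delta=\widehat G^{-1}\widehat W,\qquad
\widehat W:=\frac1n\sum_i\Phi_iY_i^\top,\quad
Y_i:=\svec(X_i\zeta_i^\top+\zeta_iX_i^\top).
\end{equation}

\begin{assumption}[Sampling and coverage]
\label{ass:data}
The pairs $(X_i,u_i)$ are i.i.d.\ and satisfy $\|X_i\|\le M_x$,
$\|\Phi_i\|\le M_\Phi$, and
$G_\Phi:=\E[\Phi_i\Phi_i^\top]\succeq\lambda_\Phi I$ for some $\lambda_\Phi>0$.
The noises $\zeta_i$ in \eqref{eq:increments} are independent of one another
and of these pairs.
\end{assumption}

\citet{YaoZhu2026} also list stabilizability, detectability, and discounted
stability of $K_0$ among their assumptions. All three hold automatically for
$\beta\ge\beta_0$, by Step~1 in Appendix~\ref{app:fixed}.

\begin{theorem}[{Random batch; Theorem~2 of \citealp{YaoZhu2026}}]
\label{thm:random}
Under Assumption~\ref{ass:data}, there are $c_1,c_2,C_{\mathrm{stat}}>0$,
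depending only on $A,B,\Gamma,Q,R,K_0,M_x,M_\Phi,\lambda_\Phi$, for which the
following is true. Let $\beta\ge\beta_0$, $0<\dt\le h_0$, $\delta\in(0,1)$, and
$\ell=\log(4p/\delta)$. If $n\ge c_1\ell$ and $n\dt\ge c_2\ell$, then the
hypotheses of Theorem~\ref{thm:fixed} are met on an event of probability at
least $1-\delta$. On that event, all $N\ge1$ satisfy
\[
\|K_N-\Kct\|_F\le\frac1\beta\left(C_{\mathrm{PI}}\,2^{-2^{N-1}}
+C_{\mathrm{stat}}\sqrt{\frac{\ell}{n\dt}}+C_{\mathrm{disc}}\dt\right).
\]
\end{theorem}

Appendix~\ref{app:random} contains the proof. The two remarks below are not
used in it.

\begin{remark}[Constants]
As in the original statements, the constants are only asserted to exist. We
obtain $r$ and $C$ by compactness, whereas the estimates of \citet{YaoZhu2026}
could be followed to give numerical values. Our entrywise bound also puts a
factor $p^2$ in $c_1,c_2$ and a factor $p$ in $C_{\mathrm{stat}}$, which their
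matrix inequalities avoid. This adds no new dependence: $p$ is fixed by the
system, and $p\lambda_\Phi\le\operatorname{tr}G_\Phi\le M_\Phi^2$.
\end{remark}

\begin{remark}[Leading discretization error]
Smoothness of $\kappa$ also gives the first term of the bias. By
Lemma~\ref{lem:identities}(a), $\kappa(0)=0$ and $D\kappa(0)=D_Tg(0,0)$. Since
$\vartheta(T,0)=w-T\svec(Q)+O(\|T\|^2)$, formula \eqref{eq:population} yields
$D\kappa(0)[M_\Delta-M_0]=R^{-1}(\bar B_\Delta-B)^\top Q$. On the segment from
$M_0/\beta$ to $M_\Delta/\beta$ we have $D\kappa=D\kappa(0)+O(1/\beta)$, and
$\bar B_\Delta-B=\frac{\dt}{2}AB+O(\dt^2)$. Therefore
\[
K^\star_\Delta-\Kct=\frac{\dt}{\beta}
\Bigl(\tfrac12R^{-1}B^\top A^\top Q+O(\dt+1/\beta)\Bigr),
\]
so the order $\dt/\beta$ cannot be improved when $QAB\ne0$.
\end{remark}

\section{Conclusion}

After the evaluation operator is divided by the discount, PhiBE-PI is a smooth
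perturbation of the map that sends every gain to zero. Together with the
first-order condition for greedy actions, this yields the convergence and
accuracy theorems of \citet{YaoZhu2026} by elementary calculus. Like those
theorems, the argument concerns large discounts. For small $\beta$ the matrix
$\widehat M/\beta$ need not be near zero, and Proposition~\ref{prop:local} does
not apply.

\subsection*{Generative AI Use}
This paper, including its proofs, was written by an AI system.

\appendix

\section{Operator and Update Identities}
\label{app:identities}

\paragraph{Derivation of \eqref{eq:factorization} and \eqref{eq:noise}.}
For symmetric $U$ we have $y_i^\top\svec(U)=2X_i^\top Uv_i$. Taking
$U=S_K^\top HS_K$ gives $v_i^\top\nabla V_\theta^K(X_i)=y_i^\top L_K\theta$.
Since $R_i=\Phi_i^\top w$, this turns \eqref{eq:evaluation} into
\eqref{eq:factorization}. Next, \eqref{eq:population} gives
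$\Phi_i^\top M_\Delta\svec(U)=2X_i^\top U(\bar A_\Delta X_i+\bar B_\Delta u_i)$
for all symmetric $U$. By \eqref{eq:increments}, therefore,
$y_i^\top=\Phi_i^\top M_\Delta+Y_i^\top$. Substitution in the definition of
$\widehat M$ gives \eqref{eq:noise}.

\begin{proof}[Proof of Lemma~\ref{lem:identities}]
(a) We have $\vartheta(0,K)=w$, whose matrix has $H_{uu}=-R\prec0$ and
$H_{ux}=0$.

(b) Let $H$ be the matrix of $\vartheta=\vartheta(T,K)$. With $H$ held fixed,
the derivative of $S_K^\top HS_K$ with respect to $K$ in a direction $E$ is
$E^\top(H_{uu}K-H_{ux})$ plus its transpose. It vanishes because $g(T,K)=K$.
Differentiating $(I-TL_K)\vartheta=w$ thus gives
\[
(I-TL_K)\,D_K\vartheta[E]=T\,(D_KL_K[E])\,\vartheta=0.
\]
So $D_K\vartheta=0$. As $g$ is a smooth function of $\vartheta$ alone,
$D_Kg=0$.
\end{proof}

\section{Proofs of the Guarantees}

\subsection{The update near infinite discount}
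\label{app:local}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
The feasible pairs with $\|g(T,K)\|_F<\rho$ form an open set. By
Lemma~\ref{lem:identities}(a) it contains the compact set
$\{0\}\times\mathcal U$, so it contains $\mathcal T\times\mathcal U$ when $r$
is small.

Again by part~(a), the smooth function $K-g(T,K)$ vanishes at $(0,0)$, and its
derivative in $K$ there is the identity. The implicit function theorem gives a
smooth $\kappa$ near $T=0$ with $\kappa(0)=0$ and $g(T,\kappa(T))=\kappa(T)$.
Decrease $r$ so that $\kappa$ is defined on a neighborhood of $\mathcal T$ and
$\kappa(\mathcal T)\subset\mathcal U$. A smooth map is Lipschitz on a compact
convex set, which gives \eqref{eq:lipschitz}.

For the same reason $D_K^2g$ is Lipschitz on $\mathcal T\times\mathcal U$. It
vanishes at $T=0$ because $g(0,\cdot)\equiv0$. After enlarging $C$, its norm as
a bilinear map is therefore at most $2C\|T\|$ on $\mathcal T\times\mathcal U$.
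By Lemma~\ref{lem:identities}(b), $D_Kg(T,\kappa(T))=0$. Taylor's formula on
the segment from $\kappa(T)$ to $K$, which lies in $\mathcal U$, now gives
\eqref{eq:quadratic}.
\end{proof}

\subsection{Proof of the fixed-batch theorem}
\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Take $h_0=\varepsilon_0=1$, and apply Proposition~\ref{prop:local} with
$\rho=1+\|K_0\|_F$. The matrices in \eqref{eq:surrogate} and
\eqref{eq:population} are smooth in $\dt$. Hence there is $b=b(A,B,\rho)$ such
that, for all $\dt\in[0,1]$ and $K\in\mathcal U$,
\[
\|M_\Delta\|+1\le b,\qquad \|M_\Delta-M_0\|\le b\,\dt,\qquad
\|\bar A_\Delta-\bar B_\Delta K\|\le b.
\]
Set $\beta_0=b\max\{1/r,\,3,\,4\rho C\}$. For $\beta\ge\beta_0$, the matrices
$\widehat M/\beta$, $M_\Delta/\beta$, and $M_0/\beta$ have norm at most
$b/\beta\le r$, so they lie in $\mathcal T$.

\medskip\noindent\textbf{Step 1: Well-posedness and stability.}
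By \eqref{eq:iteration}, Proposition~\ref{prop:local}, and induction, every
step is well defined and every $K_k$ lies in $\mathcal U$. For any
$K\in\mathcal U$ and $\dt\in[0,1]$, the eigenvalues of
$\bar A_\Delta-\bar B_\Delta K-\beta I/2$ have real part at most
$b-\beta/2<0$. The case $\dt=0$ is the true system, so (i) follows.

\medskip\noindent\textbf{Step 2: Quadratic convergence.}
Put $\widehat K_\Delta=\kappa(\widehat M/\beta)$. Then \eqref{eq:quadratic}
gives the recursion in (ii) with $C_{\mathrm{emp}}=Cb$. Let
$\eta=2\rho Cb/\beta\le1/2$. Since $d_0\le2\rho$, induction gives
$d_N\le2\rho\,\eta^{2^N-1}$. Thus $d_N\to0$, and for $N\ge1$,
\[
d_N\le2\rho\,\eta\,2^{2-2^N}\le\frac{C_{\mathrm{PI}}}{\beta}\,2^{-2^{N-1}},
\qquad C_{\mathrm{PI}}=16\rho^2Cb.
\]

\medskip\noindent\textbf{Step 3: Gain accuracy.}
For any $\dt\in[0,1]$, let $K=\kappa(M_\Delta/\beta)$, let $H$ be the matrix of
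$\vartheta=\vartheta(M_\Delta/\beta,K)$, and put $\Pi=-S_K^\top HS_K/\beta$.
By \eqref{eq:map}, $\vartheta=w-M_\Delta\svec(\Pi)$, so
\[
-H=\begin{pmatrix}
Q+\bar A_\Delta^\top\Pi+\Pi\bar A_\Delta&\Pi\bar B_\Delta\\
\bar B_\Delta^\top\Pi&R\end{pmatrix}.
\]
The fixed-point equation becomes $K=R^{-1}\bar B_\Delta^\top\Pi$, and then
$\beta\Pi=-S_K^\top HS_K$ is the Riccati equation \eqref{eq:riccati}. Both $K$
and the zero gain lie in $\mathcal U$, so both are discounted-stabilizing by
Step~1. Hence $\kappa(M_\Delta/\beta)=K^\star_\Delta$, and at $\dt=0$ this says
$\kappa(M_0/\beta)=\Kct$. Now \eqref{eq:lipschitz} gives
\[
\|\widehat K_\Delta-K^\star_\Delta\|_F\le\frac{C\eop}{\beta},\qquad
\|K^\star_\Delta-\Kct\|_F\le\frac{Cb\,\dt}{\beta}.
\]
Adding the bound of Step~2 proves (iii) with $C_\star=C$ and
$C_{\mathrm{disc}}=Cb$.
\end{proof}

\subsection{Proof of the random-batch theorem}
\label{app:random}

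\begin{proof}[Proof of Theorem~\ref{thm:random}]
Recall that $h_0=\varepsilon_0=1$, and set
\[
\sigma=\max\bigl\{M_\Phi^2,\ 2M_\Phi M_xe^{\|A\|}\|\Gamma\|_F\bigr\},\qquad
c_1=c_2=c:=(4p\sigma/\lambda_\Phi)^2.
\]
We claim that each entry $\xi$ of $\Phi_i\Phi_i^\top-G_\Phi$ or of
$\sqrt\dt\,\Phi_iY_i^\top$ satisfies $\E e^{t\xi}\le e^{\sigma^2t^2/2}$ for all
real $t$. An entry of the first matrix is centered and lies in an interval of
length $2\sigma$, and for such variables the inequality is Hoeffding's lemma
\citep{Hoeffding1963}. Given $(X_i,u_i)$, an entry of the second matrix is a
centered Gaussian. Its variance is at most $\sigma^2$, because
$\|Y_i\|\le2M_x\|\zeta_i\|$ and, by the It\^o isometry,
$\dt\,\E\|\zeta_i\|^2\le e^{2\|A\|}\|\Gamma\|_F^2$. This proves the claim.

Each entry of $\widehat G-G_\Phi$ and of $\sqrt\dt\,\widehat W$ is a mean of
$n$ independent variables of this kind. By the Chernoff bound, its absolute
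value exceeds $2\sigma\sqrt{\ell/n}$ with probability at most
$2e^{-2\ell}=\delta^2/(8p^2)$. There are at most $2p^2$ entries in total. With
probability at least $1-\delta$, therefore,
\[
\max\bigl\{\|\widehat G-G_\Phi\|_F,\ \sqrt\dt\,\|\widehat W\|_F\bigr\}
\le2p\sigma\sqrt{\ell/n}=\frac{\lambda_\Phi}{2}\sqrt{c\ell/n}.
\]
On this event, $n\ge c\ell$ gives $\widehat G\succeq\lambda_\Phi I/2$. Then
\eqref{eq:noise} and $n\dt\ge c\ell$ give
$\eop\le\sqrt{c\ell/(n\dt)}\le1$. So Theorem~\ref{thm:fixed} applies, and
\eqref{eq:gain} yields the stated bound with
$C_{\mathrm{stat}}=C_\star\sqrt c$.
\end{proof}

\end{document}
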